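# Swap Multicalibration and Swap Regret Cannot Both Be Optimal: The Pareto Frontier for Linear Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask whether one forecaster can be rate-optimal for swap multicalibration, swap omniprediction and contextual swap regret, three notions that are known to be qualitatively equivalent. Luo, Senapati and Sharan (2025) bound all three against linear functions, but tune their grid differently for swap regret. We show that no algorithm can avoid this choice. In dimension $d\ge\sqrt T$, we determine all simultaneously achievable rates up to absolute constants. The minimax rates are $\Theta(T^{1/3})$ for $\ell_2$-swap multicalibration, $\Theta(T^{2/3})$ for swap omniprediction, and $\Theta(T^{3/5})$ for swap regret. Attaining either of the first two forces swap regret $\Omega(T^{2/3})$. Even attaining the optimal *external* regret forces swap regret $\Omega(T^{5/8})$.

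In the distributional setting, we show that the dimension-free sample complexity of swap agnostic learning is $\Theta(\varepsilon^{-5/2})$, and that the trade-off depends on the geometry. It persists for $\ell_1$-bounded linear functions. For $\ell_2$-bounded ones, any predictor can be given the optimal swap agnostic error while its risk increases by only $O(1/T)$.

## 1 Introduction

A forecaster is *multicalibrated* (Hébert-Johnson et al., 2018) if no hypothesis in a given class correlates with its residuals on the level sets of its predictions. It is an *omnipredictor* (Gopalan et al., 2022) if its predictions can be post-processed to compete with the class under many losses. Gopalan et al. (2023) strengthened both notions by letting the hypothesis change between level sets. They showed that the resulting *swap* notions are equivalent to each other and to swap agnostic learning, whose online form is *contextual swap regret* (Garg et al., 2024). The equivalence loses polynomial factors, but it suggests that one good forecaster should serve all three purposes.

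For $d$-dimensional linear functions, Luo et al. (2025) obtained $\ell_2$-swap multicalibration error $\tilde O(d^{2/3}T^{1/3})$, swap omniprediction error $\tilde O(d^{1/3}T^{2/3})$, and swap regret $\tilde O(d^{2/5}T^{3/5})$. Their Remark 1 notes that the last bound uses a different grid, with about $T^{1/5}$ points instead of $T^{1/3}$. On the finer grid, their swap regret bound becomes $T^{2/3}$. They attribute the exponent $3/5$ to their analysis.

Later work has improved these bounds one at a time. Hu et al. (2025) removed the dimension from the multicalibration bound. The finite-class result of Okoroafor (2026), applied to a cover, gives swap regret $\tilde O(d^{2/3}T^{1/3})$. We show that these two improvements cannot be combined. We also show that, among dimension-free bounds, both exponents in that remark are correct.

### 1.1 Contributions and Overview of Results

Consider the following rates, indexed by an integer $1\le N\le\sqrt T$:

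$$
\begin{aligned}
&\text{external regret:} && T/N^2+\min\{d,\sqrt T\},\\
&\text{contextual swap regret:} && T/N^2+\min\{Nd,\sqrt{NT}\},\\
&\ell_2\text{-swap multicalibration:} && T/N^2+N,\\
&\ell_1\text{-swap multicalibration, swap omniprediction:} && T/N+\sqrt{NT}.
\end{aligned}\tag{1}
$$

- In Section 2, we show that for $d\gtrsim\log^5T$, every forecaster has a single $N$ for which all of (1) are lower bounds. The forecaster need not use a grid, and the data are i.i.d.
- In Section 3, we give for each $N$ an efficient forecaster that attains all of (1) against any adversary, with $d$ replaced by $d\log T$. For $d\ge\sqrt T$, the two results match up to constants (Table 1). For smaller $d$, they show that the factors $d^{2/3}$ and $d^{1/3}$ of Luo et al. are unavoidable for any forecaster with near-optimal swap regret.
- In Section 4, we study the distributional setting. The dimension-free sample complexity of swap agnostic learning is $\Theta(\varepsilon^{-5/2})$. For $\ell_1$-bounded linear functions, every rate-optimal swap agnostic learner needs $\tilde\Omega(\varepsilon^{-5/2})$ and $\tilde\Omega(\varepsilon^{-5})$ samples for $\ell_2$- and $\ell_1$-swap multicalibration. These are the exponents that Luo et al. obtain from their swap agnostic learner. For $\ell_2$-bounded functions, we show that the conflict between excess risk and swap agnostic error disappears.

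**Table 1.** Three points of the online frontier for $d\ge\sqrt T$. Each row is achievable, and no entry can be improved without worsening another in its row. A star marks a minimax rate.

| $N$ | External regret | Swap regret | $\ell_2$-swap multicalibration | Swap omniprediction |
|---|---|---|---|---|
| $T^{1/5}$ | $T^{3/5}$ | $T^{3/5}\ \star$ | $T^{3/5}$ | $T^{4/5}$ |
| $T^{1/4}$ | $T^{1/2}\ \star$ | $T^{5/8}$ | $T^{1/2}$ | $T^{3/4}$ |
| $T^{1/3}$ | $T^{1/2}\ \star$ | $T^{2/3}$ | $T^{1/3}\ \star$ | $T^{2/3}\ \star$ |

### 1.2 Preliminaries

**Classes.** We use the setting of Luo et al. (2025). Contexts lie in $\mathcal X=\{x\in\mathbb R^d:\|x\|\le1,\ x_1=1/2\}$, where $d\ge2$. The class $\mathcal F_B$ consists of the functions $f=\langle\theta,\cdot\rangle$ with $f^2\le B$ on $\mathcal X$. For membership, $\|\theta\|\le\sqrt B$ is sufficient and $\|\theta\|\le2\sqrt B$ is necessary. We also use

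$$\mathcal F^{\rm aff}_{\rm res}=\{x\mapsto(1+\langle\theta,x\rangle)/2:\|\theta\|\le1\}\subset\mathcal F_1.$$

The class $\mathcal L^{\rm cvx}$ consists of the losses $\ell:[0,1]\times\{0,1\}\to[-1,1]$ that are convex and 1-Lipschitz in the first argument. We write $k_\ell(p)$ for a best response to $y\sim{\rm Ber}(p)$.

**Online errors.** In round $t$, the forecaster sees $x_t$, draws $p_t\in[0,1]$ from a distribution $\mathcal P_t$, and then sees $y_t\in\{0,1\}$. The label may depend on the past but not on the current draw. Let $n_p$ count the rounds with $p_t=p$. With sums over the values $p$ that occur, define

$$
\begin{aligned}
\mathsf{SReg}&=\sum_p\sup_{f\in\mathcal F_4}\sum_{t:p_t=p}\big[(p-y_t)^2-(f(x_t)-y_t)^2\big],\\
\mathsf{SMCal}_q&=\sum_p n_p\sup_{f\in\mathcal F_1}\Big|\frac1{n_p}\sum_{t:p_t=p}f(x_t)(y_t-p)\Big|^q,\\
\mathsf{SOmni}&=\sum_p\ \sup_{\ell\in\mathcal L^{\rm cvx},\,f\in\mathcal F^{\rm aff}_{\rm res}}\ \sum_{t:p_t=p}\big[\ell(k_\ell(p),y_t)-\ell(f(x_t),y_t)\big].
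\end{aligned}
$$

The external regret $\mathsf{Reg}\le\mathsf{SReg}$ uses one $f\in\mathcal F_4$ for all $p$. For finitely supported $\mathcal P_t$, the *pseudo* errors of Luo et al. weight round $t$ by $\mathcal P_t(p)$ instead of $\mathbb I[p_t=p]$.

**Lemma 1.** *Let $S_p=\sum_{t:p_t=p}x_t(y_t-p)$. Then*

$$
\frac{\mathsf{SMCal}_1^2}{T}\le\mathsf{SMCal}_2\le4\sum_p\frac{\|S_p\|^2}{n_p},
\qquad
\frac{\mathsf{SMCal}_1}{8}\le\mathsf{SOmni}\le6\,\mathsf{SMCal}_1.
$$

*The two lower bounds also hold for the pseudo errors.*

The proof is in Appendix A.1.

**Notation.** We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $\tilde O,\tilde\Omega$ hide logarithmic factors. A bar, as in $\overline{\mathsf{SReg}}$, denotes the supremum of an algorithm's expected error over all distributions of i.i.d. data. We set ${\rm sign}(0)=0$.

### 1.3 Comparison with Related Work

**Lower bounds for a single measure.** Collina et al. (2026a) proved an $\tilde\Omega(T^{2/3})$ lower bound for online $\ell_1$-multicalibration with polylogarithmically many groups. We borrow their plan: the context reveals the label's mean, a forecaster that strays from the mean is biased, and one that stays close accumulates noise. Our features adapt the compressed dyadic thresholds of Collina et al. (2026b) and Gopalan et al. (2024). Weighting the scales unequally removes the logarithmic losses. Okoroafor (2026) proved an $\Omega(T^{1/3})$ swap regret lower bound for three hypotheses. We obtain the dependence on $d$, its saturation at $T^{3/5}$, and the joint constraints among the measures.

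**Trade-offs.** In online recalibration, calibration error is traded against excess loss over a given predictor (Okoroafor et al., 2024). Hu et al. (2026) proved matching bounds for that problem. There, calibration is the objective that favors a coarse grid. Here multicalibration favors a *finer* grid than swap regret does, so the conflict lies between two equivalent swap notions. For a fixed finite action set, external and swap regret can be optimized together up to logarithms (Lu et al., 2025). Our $T^{5/8}$ bound shows that this fails for contextual forecasting.

**Techniques.** Our forecaster uses the minimax argument of Hart (2025) and the ridge potential of Vovk (2001) and Azoury and Warmuth (2001). Its shrinking bins are inspired by the zooming algorithm of Kleinberg et al. (2008). Section 4.2 combines the second-moment method for sparse alternatives (Ingster et al., 2010) with a two-point argument in the spirit of Brown and Low (1996). Section 4.3 estimates an achievable gain before it can be fully learned, as do Kong and Valiant (2018), and uses the unbiased rounding of Fishelson et al. (2025).

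## 2 Lower Bounds for an Arbitrary Forecaster

### 2.1 The hard distributions

Fix $N\le\sqrt T$ and let $K=3N$. Cut $[0,1]$ into consecutive *cells* $I_0,\dots,I_{K-1}$ of length $1/K$, with midpoints $\mu_k$. Let $k(p)$ be the index of the cell containing $p$. Then

$$
{\rm sign}(i-k(p))\,(\mu_i-p)\ge\frac{|i-k(p)|}{2K}.\tag{2}
$$

We need features from which a linear test can tell on which side of $p$ the mean lies. By (2), the margin of the test may decay with the distance.

**Lemma 2.** *Let $\delta=10^{-3}$. In dimension $O(\log^5K)$, there are vectors $u_k,w_k,w'_k$ for $0\le k<K$, with $\|u_k\|,\|w'_k\|\le2$ and $\|w_k\|\le3$, such that:*

1. *$|\langle w_k,u_k\rangle|\le\delta$ and $|\langle w'_k,u_i\rangle-\mathbb I[i=k]|\le\delta$ for all $i,k$;*
2. *${\rm sign}(i-k)\langle w_k,u_i\rangle\ge|\langle w'_k,u_i\rangle|+\frac1{3|i-k|}$ for all $i\ne k$.*

The proof is in Appendix A.2. Let $m=\lfloor\min\{d/3,\sqrt{T/N}\}\rfloor$. The distribution $\mathcal D_N$ draws a *level* $i\in\{N,\dots,2N-1\}$ and a *color* $j\in[m]$ uniformly and independently. It outputs

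$$
x=\tfrac12\big(1,\ 6\mu_i-3,\ e_j,\ u_i/2\big),\qquad y\sim{\rm Ber}(\mu_i),
$$

with $x$ padded by zeros. Since $\mu_i\in[1/3,2/3]$, we have $x\in\mathcal X$ when $d\ge C\log^5T$. Taking $\theta=(0,2/3,4\beta\sigma,0)$ shows that

$$
(x\mapsto\mu_i+\beta\sigma_j)\in\mathcal F^{\rm aff}_{\rm res}
\quad\text{whenever }\sigma\in[-1,1]^m\text{ and }\beta^2m\le1/196.\tag{3}
$$

We call a forecaster *sharp at $N$* if, on $\mathcal D_N$, the expected number of rounds with $p_t\notin I_{i_t}$ is at most $T/100$.

### 2.2 From sharpness to the four errors

A forecaster that is not sharp has a bias that linear functions detect.

**Lemma 3.** *If the forecaster is not sharp at $N$, then on $\mathcal D_N$ we have $\mathbb E[\mathsf{Reg}]\gtrsim T/N^2$ and $\mathbb E[\mathsf{SMCal}_1]\gtrsim T/N$.*

A sharp forecaster sorts the rounds by level. This lets a swap comparator fit the label noise separately on each level.

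**Lemma 4.** *If the forecaster is sharp at $N$, then on $\mathcal D_N$,*

$$
\mathbb E[\mathsf{SReg}]\ge\frac{Nm}{196},\qquad
\mathbb E[\mathsf{SMCal}_1]\ge\frac1{20}\Big(\frac{\sqrt{NT}}{14}-\frac TN\Big).
$$

*Moreover, every forecaster has $\mathbb E[\mathsf{Reg}]\gtrsim\min\{d,\sqrt T\}$ on $\mathcal D_1$.*

Both lemmas are proved in Appendix A, for the realized and the pseudo errors.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for $T\ge C$ and $d\ge C\log^5T$. For every forecaster, there is an integer $1\le N\le\sqrt T$ such that $\overline{\mathsf{Reg}}$, $\overline{\mathsf{SReg}}$, $\overline{\mathsf{SMCal}}_2$, $\overline{\mathsf{SMCal}}_1$ and $\overline{\mathsf{SOmni}}$ are each at least $1/C$ times their rate in (1). The same $N$ works for the pseudo errors.*

*Proof.* Suppose first that the forecaster is sharp at no $N\le\sqrt T$. Lemma 3 at $N=1$, together with Lemma 1, shows that every error is $\Omega(T)$. So $N=1$ works.

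Otherwise, let $N\le\sqrt T$ be the largest integer at which it is sharp. We claim that

$$\overline{\mathsf{Reg}}\gtrsim T/N^2\qquad\text{and}\qquad\overline{\mathsf{SMCal}}_1\gtrsim T/N.$$

If $N+1\le\sqrt T$, this is Lemma 3 at $N+1$. If not, then $T/N^2\le4$, and $T/N\le\sqrt{NT}/28$ because $T$ is large. The claim then follows from Lemma 4.

Combining the claim with Lemma 4 and $\mathsf{SReg}\ge\mathsf{Reg}$ gives the two regret bounds. It also gives $\sqrt{NT}\lesssim\overline{\mathsf{SMCal}}_1+T/N\lesssim\overline{\mathsf{SMCal}}_1$. Lemma 1 and Jensen's inequality give the bounds on $\mathsf{SOmni}$ and $\mathsf{SMCal}_2$. ∎

**Remark 1.** The proof applies even if the forecaster is told the distribution. The two regret bounds do not use the vectors $u_i$, so they hold for every $d\ge3$.

## 3 Achieving All Four Rates Simultaneously

Fix an integer $N$ with $T^{1/5}\le N\le T$, and let $n=\lceil T/N\rceil$.

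### 3.1 Bins with shrinking radii

The usual analyses of $\mathsf{SMCal}_2$ lose a logarithm, because every level set must be protected against ending at any size. We avoid this loss by ensuring that few level sets remain small.

The forecaster assigns each round to a *bin* $b$ and predicts its value $v_b\in\{0,1/N,\dots,1\}$. Different bins may share a value. Let $n_b$ be the number of rounds assigned to $b$ so far. The bin is *open* while $n_b<n$, and its radius is then

$$
\rho(b)=\rho_{n_b+1},\qquad\text{where }\rho_j=\frac1N\Big(\frac nj\Big)^{1/4}.
$$

In each round, the *menu* contains every nonempty open bin. It also contains a new empty bin at each grid point $v$ that satisfies $|v-v_b|>\rho(b)$ for all nonempty open bins $b$.

**Lemma 5.** *In every round and for every $\mu\in[0,1]$, some bin on the menu has $|\mu-v_b|\le2\rho(b)$. However the bins are chosen from the menus, at most $2N+1$ are used, and their final sizes satisfy $\sum_b n_b^{-1/8}\lesssim Nn^{-1/8}$.*

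The proof is a packing argument, given in Appendix B.1.

### 3.2 Controlling three potentials

Let $S_b$ and $V_b$ be the sums of $x_t(y_t-v_b)$ and $x_tx_t^\top$ over the rounds in bin $b$. With $z_t=(x_t,p_t)/\sqrt2$, let $S$ and $V$ be the sums of $z_t(y_t-p_t)$ and $z_tz_t^\top$ over all rounds so far. Set $\lambda=\min\{d,\sqrt n\}$ and $\lambda'=\min\{d,\sqrt T\}$, and define

$$
\Phi_1=\sum_bS_b^\top(V_b+\lambda I)^{-1}S_b,\qquad
\Phi_2=S^\top(V+\lambda'I)^{-1}S,\qquad
\Phi_3=\sum_b\frac{\|S_b\|^4}{(n_b+1)^{15/8}}.
$$

Let $\Delta_i(b,y)$ be the change in $\Phi_i$ if the current round goes to bin $b$ and has label $y$.

**Lemma 6.** *In each round there are allowances $c_i(b)\ge0$, computable before the label is seen, such that*

$$\mathbb E_{y\sim{\rm Ber}(\mu)}[\Delta_i(b,y)]\le c_i(b)\qquad\text{whenever }|\mu-v_b|\le2\rho(b).$$

*On every run, the allowances $c_i$ of the chosen bins sum to at most $A_i$, where, for an absolute constant $C$,*

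$$
\begin{aligned}
A_1&=C\big(T/N^2+\min\{Nd\log T,\sqrt{NT}\}\big),\\
A_2&=C\big(T/N^2+\min\{d\log T,\sqrt T\}\big),\\
A_3&=CNn^{1/8}(1+n/N^2)^2.
\end{aligned}
$$

The proof is in Appendix B.2.

> **Algorithm 1.** In each round, observe $x_t$ and form the menu. Find a distribution over the menu such that
> $$\max_{y\in\{0,1\}}\ \mathbb E_b\Big[\sum_{i=1}^3\frac{\Delta_i(b,y)-c_i(b)}{A_i}\Big]\le0.$$
> Draw $b$ from this distribution and predict $v_b$.

By Lemmas 5 and 6, every distribution of $y$ has a response $b$ whose expected payoff is nonpositive. The minimax theorem therefore provides the required distribution. It can be found by a linear program with $O(N)$ variables.

**Theorem 2.** *For all $T,d\ge2$ and every integer $1\le N\le\sqrt T$, there is a polynomial-time forecaster whose expected errors against any adversary are at most an absolute constant times the rates in (1), with $d$ replaced by $d\log T$.*

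*Proof.* If $N<T^{1/5}$, replacing $N$ by $\lceil T^{1/5}\rceil$ increases no rate by more than a constant factor. So we may run Algorithm 1. Summing its defining inequality over the rounds gives $\mathbb E\sum_i\Phi_i/A_i\le3$ at time $T$. The potentials are nonnegative, so $\mathbb E\Phi_i\le3A_i$ for each $i$.

For $f\in\mathcal F_4$, we can write $f(x)-v_b=\langle\phi,x\rangle$ with $\|\phi\|\le6$, since $x_1=1/2$. The regret to $f$ in bin $b$ is

$$
2\langle\phi,S_b\rangle-\phi^\top V_b\phi\le S_b^\top(V_b+\lambda I)^{-1}S_b+36\lambda.\tag{4}
$$

Giving each bin its own comparator only increases the swap regret. Hence $\mathbb E[\mathsf{SReg}]\le3A_1+36(2N+1)\lambda\lesssim A_1$. Similarly, $f(x_t)-p_t=\langle\phi,z_t\rangle$ for some $\|\phi\|\le6$, so $\mathbb E[\mathsf{Reg}]\le3A_2+36\lambda'\lesssim A_2$.

By Cauchy–Schwarz, merging bins of equal value cannot increase $\sum_b\|S_b\|^2/n_b$. Lemma 1 and a second application of Cauchy–Schwarz give

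$$
\mathsf{SMCal}_2\le8\sum_b\frac{\|S_b\|^2}{n_b+1}\le8\Big(\Phi_3\sum_bn_b^{-1/8}\Big)^{1/2}.
$$

By Lemma 5, the expectation is $O(\sqrt{A_3Nn^{-1/8}})=O(N+T/N^2)$. Lemma 1 gives the remaining two bounds. ∎

**Corollary 1.** *Under the assumptions of Theorem 1:*

1. *The minimax value of $\mathsf{SMCal}_2$ is $\Theta(T^{1/3})$. Those of $\mathsf{SMCal}_1$ and $\mathsf{SOmni}$ are $\Theta(T^{2/3})$.*
2. *If $d\ge\sqrt T$, the minimax swap regret is $\Theta(T^{3/5})$, and every forecaster satisfies*
$$
\overline{\mathsf{SReg}}^{\,4}\cdot\min\{\overline{\mathsf{Reg}},\overline{\mathsf{SMCal}}_2\}\gtrsim T^3,
\qquad
\overline{\mathsf{SReg}}^{\,2}\cdot\overline{\mathsf{SOmni}}\gtrsim T^2.
$$
3. *If $d\le T^{2/5}$, the minimax swap regret is $\tilde\Theta(d^{2/3}T^{1/3})$. Every forecaster attaining this rate, for realized or pseudo swap regret, has $\overline{\mathsf{SMCal}}_2=\tilde\Omega(d^{2/3}T^{1/3})$ and $\overline{\mathsf{SOmni}}=\tilde\Omega(d^{1/3}T^{2/3})$.*

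*Proof.* The minimax values follow by optimizing $N$ in Theorems 1 and 2. The products follow by eliminating $N$ from (1). In part 3, the swap regret bound forces $N=\tilde O((T/d)^{1/3})$. ∎

Part 3 applies to the algorithm of Luo et al., whose pseudo swap regret is $\tilde O(d^{2/3}T^{1/3})$. In this range of $d$, their Theorems 1 and 2 are therefore tight for that algorithm, up to logarithms.

## 4 From Online to Distributional

A learner now receives $T$ i.i.d. samples and outputs a randomized predictor $p$ with finite range in $[0,1]$. The following expectations are over a fresh example and the randomness of $p$. The risk is $L(p)=\mathbb E(p-y)^2$, and the excess risk is $\mathsf{Exc}=L(p)-\inf_{f\in\mathcal F_4}L(f)$. The swap errors are

$$
\mathsf{SAErr}=\sup_{\{f_v\in\mathcal F_4\}}\mathbb E\big[(p-y)^2-(f_p(x)-y)^2\big],\qquad
\mathsf{DSMCal}_q=\mathbb E\sup_{f\in\mathcal F_1}\big|\mathbb E[f(x)(y-p)\mid p]\big|^q.
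$$

### 4.1 Sample complexity of swap agnostic learning

We first record a dimension-free online-to-batch bound.

**Lemma 7.** *Suppose that contexts have norm at most 2, and that the comparators are the linear functions with $\|\theta\|\le4$. A polynomial-time learner achieves expected swap agnostic error $O(T^{-2/5})$.*

**Theorem 3.** *For $d\ge3$, every learner has $\overline{\mathsf{SAErr}}\gtrsim\min\{(d/T)^{2/3},T^{-2/5}\}$. Consequently, for small $\varepsilon$ and $d\ge1/\varepsilon$, expected swap agnostic error $\varepsilon$ requires and is achieved with $\Theta(\varepsilon^{-5/2})$ samples.*

The lower bound hides a small bias in each pair of a level and a color. The proofs are in Appendices C.1 and C.2.

### 4.2 The trade-off persists for $\ell_1$-bounded functions

A population comparator cannot fit label noise, so Lemma 4 has no direct analogue. We replace the noise by a sparse signal that the learner cannot detect.

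In this subsection only, let $\mathcal X=\{x\in\{-1,0,1\}^d:x_1=1\}$. Then $\mathcal F_B$ is the $\ell_1$ ball of radius $\sqrt B$, and $\mathsf{DSMCal}$ is swap multicalibration against the $d$ coordinates. For $d={\rm poly}(T)$, two guarantees are available separately:

- $\mathsf{DSMCal}_1=\tilde O(T^{-1/3})$, by the bound of Collina et al. (2026b) for finitely many groups.
- $\mathsf{SAErr}=\tilde O(T^{-2/5})$. To see this, apply the $\tilde O((\log|\mathcal H|/T)^{2/3})$ bound of Okoroafor (2026) to the clipped averages of $k=\lceil T^{2/5}\rceil$ functions of the form $\pm2x_l$. By Maurey's sampling argument, these approximate the best risk on each level set within $O(1/k)$.

**Theorem 4.** *There is an absolute constant $C$ such that the following holds for this $\mathcal X$. Let $d\ge CT^2$, and let $N$ be an integer with $3T^{1/5}\le N\le T$. Every learner satisfies at least one of:*

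1. *$\overline{\mathsf{Exc}}\gtrsim N^{-2}$, $\overline{\mathsf{DSMCal}}_2\gtrsim N^{-2}$ and $\overline{\mathsf{DSMCal}}_1\gtrsim N^{-1}$;*
2. *$\overline{\mathsf{SAErr}}\gtrsim\sqrt{N/T}$.*

The proof is in Appendix C.3. Thus a learner with swap agnostic error $\tilde O(T^{-2/5})$ has $\ell_2$- and $\ell_1$-swap multicalibration errors $\tilde\Omega(T^{-2/5})$ and $\tilde\Omega(T^{-1/5})$. A learner with $\ell_1$-swap multicalibration error $\tilde O(T^{-1/3})$ has swap agnostic error $\tilde\Omega(T^{-1/3})$.

### 4.3 The conflict with risk vanishes for $\ell_2$-bounded functions

We return to the Euclidean setting, where a signal cannot be hidden in this way. If a predictor on a fine grid has large swap agnostic error, then a damped ridge step lowers its risk slightly. This gain pays for making the grid twice as coarse.

Let $\varepsilon=T^{-2/5}$ and

$$
N_j=2^j\lceil T^{1/5}\rceil,\qquad n_j=\Big\lfloor\frac T{10(j+1)^2}\Big\rfloor,\qquad
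\lambda_j=\frac\varepsilon{N_j},\qquad\kappa_j=\frac{4^{-j}}2.
$$

Let $J$ be the least index with $N_J\ge\sqrt T$, and let $\tau$ be a large absolute constant.

> **Algorithm 2.** Start from a given predictor $p'=p_0$. For $j=J,\dots,0$:
>
> 1. Let $p$ be the unbiased random rounding of $p'$ to the adjacent multiples of $1/N_j$. Let $z=e_p\otimes x$, which places $x$ in the block indexed by $p$.
> 2. Take four fresh batches of $n_j$ samples. Let $\hat\Sigma$ be the mean of $zz^\top$ on the first. Let $\hat G_1,\hat G_2,\hat G_3$ be the means of $z(y-p)$ on the others. Set $A=(\hat\Sigma+\lambda_jI)^{-1}$.
> 3. If $\hat G_1^\top A\hat G_2\le2\tau\varepsilon$, return $p$. Otherwise, let $p'$ be $p+\kappa_jz^\top A\hat G_3$, clipped to $[0,1]$.
>
> If the loop ends, return the output of Lemma 7 on $\lfloor T/4\rfloor$ fresh samples, using the contexts $(x,p')$.

**Theorem 5.** *For every dimension, distribution and predictor $p_0$ with values in $[0,1]$, Algorithm 2 uses at most $T$ samples and polynomial time. For $T$ larger than an absolute constant, its output satisfies*

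$$
\mathbb E[\mathsf{SAErr}]\lesssim T^{-2/5}\qquad\text{and}\qquad\mathbb E[L(p)]\le L(p_0)+O(1/T).
$$

The proof is in Appendix C.4. Learning $p_0$ by stochastic gradient descent on half the data gives excess risk $O(T^{-1/2})$ together with swap agnostic error $O(T^{-2/5})$. By Corollary 1, the corresponding online pair $(\sqrt T,T^{3/5})$ is unattainable in high dimension, even on i.i.d. data.

## 5 Conclusion and Future Directions

Once $d\gtrsim\log^5T$, the grid size used by Luo et al. (2025) parametrizes the best achievable guarantees of all online forecasters. In high dimension, no single value is optimal for both swap regret and swap multicalibration.

Our online bounds leave a factor $\log T$ in the terms containing $d$, and they do not address multicalibration for $d\ll\log^5T$. In the Euclidean distributional setting, Theorem 5 reconciles swap agnostic learning with risk. We do not know whether it can also be reconciled with optimal swap multicalibration.

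## References

- Azoury, K. and Warmuth, M. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*.
- Brown, L. and Low, M. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*.
- Collina, N., Lu, J., Noarov, G., and Roth, A. (2026a). Optimal lower bounds for online multicalibration. arXiv:2601.05245.
- Collina, N., Lu, J., Noarov, G., and Roth, A. (2026b). The sample complexity of multicalibration. arXiv:2604.21923.
- Fishelson, M., Kleinberg, R., Okoroafor, P., Paes Leme, R., Schneider, J., and Teng, Y. (2025). Full swap regret and discretized calibration. *ALT*.
- Garg, S., Jung, C., Reingold, O., and Roth, A. (2024). Oracle efficient online multicalibration and omniprediction. *SODA*.
- Gopalan, P., Kalai, A., Reingold, O., Sharan, V., and Wieder, U. (2022). Omnipredictors. *ITCS*.
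- Gopalan, P., Kim, M., and Reingold, O. (2023). Swap agnostic learning, or characterizing omniprediction via multicalibration. *NeurIPS*.
- Gopalan, P., Okoroafor, P., Raghavendra, P., Shetty, A., and Singhal, M. (2024). Omnipredictors for regression and the approximate rank of convex functions. *COLT*.
- Hart, S. (2025). Calibrated forecasts: the minimax proof.
- Hébert-Johnson, U., Kim, M., Reingold, O., and Rothblum, G. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*.
- Hu, L., Luo, H., Senapati, S., and Sharan, V. (2025). Efficient swap multicalibration of elicitable properties. arXiv:2511.04907.
- Hu, L., Tian, K., and Yang, C. (2026). Optimal recalibration of an online predictor. arXiv:2607.19689.
- Ingster, Y., Tsybakov, A., and Verzelen, N. (2010). Detection boundary in sparse regression. *Electronic Journal of Statistics*.
- Kleinberg, R., Slivkins, A., and Upfal, E. (2008). Multi-armed bandits in metric spaces. *STOC*.
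- Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.
- Lu, Z., Sun, Y. J., and Zhang, Z. (2025). Sparsity-based interpolation of external, internal and swap regret. *COLT*.
- Luo, H., Senapati, S., and Sharan, V. (2025). Improved bounds for swap multicalibration and swap omniprediction. arXiv preprint.
- Okoroafor, P. (2026). Fast rates for swap-agnostic learning of proper losses. arXiv:2607.28856.
- Okoroafor, P., Kleinberg, R., and Sun, W. (2024). Faster recalibration of an online predictor via approachability. *AISTATS*.
- Tropp, J. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*.
- Vovk, V. (2001). Competitive on-line statistics. *International Statistical Review*.

## A Deferred Proofs in Sections 1 and 2

### A.1 Proof of Lemma 1

The first chain follows from Cauchy–Schwarz and the bound $\|\theta\|\le2$ on $\mathcal F_1$. The same bound gives $\mathsf{SMCal}_1\le2\sum_p\|S_p\|$.

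Garg et al. (2024, Theorem 4.1) show that, for any $[0,1]$-valued class, the swap omniprediction error for $\mathcal L^{\rm cvx}$ is at most six times the $\ell_1$-swap multicalibration error. Since $\mathcal F^{\rm aff}_{\rm res}\subset\mathcal F_1$, this gives the upper bound on $\mathsf{SOmni}$.

For the lower bound, fix $p$ and choose $s\in\{\pm1\}$ with $s\sum_{t:p_t=p}(y_t-p)\ge0$. For $\gamma\in(0,1]$, the loss $\ell(a,y)=\frac a2(s(p-y)+\gamma)$ lies in $\mathcal L^{\rm cvx}$, and its unique best response is $k_\ell(p)=0$. Choose a unit vector $\theta$ with $s\langle\theta,S_p\rangle=\|S_p\|$, and let $f=(1+\langle\theta,\cdot\rangle)/2$. The regret on this level set is

$$
\frac12\sum_{t:p_t=p}f(x_t)\big(s(y_t-p)-\gamma\big)\ge\frac{\|S_p\|}4-\frac{\gamma n_p}2.
$$

Letting $\gamma\to0$ and summing over $p$ proves the claim. Both lower-bound arguments are unchanged for weighted sums. ∎

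### A.2 Proof of Lemma 2

Take orthonormal vectors $e_{s,a}$, indexed by integers $0\le s\le\log_2K$ and $a\in\mathbb Z$. Writing $k_s=\lfloor k/2^s\rfloor$, set

$$
\bar u_k=\sum_s\frac{e_{s,k_s}}{s+1},\qquad
\bar w_k=\sum_s\frac{e_{s,k_s+1}+e_{s,k_s+2}-e_{s,k_s-1}-e_{s,k_s-2}}{s+1},\qquad
\bar w'_k=e_{0,k}.
$$

Their squared norms are at most $2$, $7$ and $1$. Also, $\langle\bar w_k,\bar u_k\rangle=0$ and $\langle\bar w'_k,\bar u_i\rangle=\mathbb I[i=k]$.

For $i\ne k$, every scale contributes nonnegatively to ${\rm sign}(i-k)\langle\bar w_k,\bar u_i\rangle$. At the scale $s=\lfloor\log_2|i-k|\rfloor$, we have $|i_s-k_s|\in\{1,2\}$, so this scale contributes $(s+1)^{-2}$.

Let $\delta'=\delta(1+\log_2K)^{-2}$. By the Johnson–Lindenstrauss lemma, these $3K$ vectors can be mapped to dimension $O(\delta'^{-2}\log K)$ while changing every inner product and squared norm by at most $\delta'$. The images satisfy the norm bounds and property 1. Since $(s+1)^2\le\frac94\,2^s$, property 2 follows from

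$$
(s+1)^{-2}-2\delta'\ge(1-2\delta)(s+1)^{-2}\ge\frac1{3|i-k|}.\qquad∎
$$

### A.3 Proof of Lemma 3

Here and in Appendix A.4, let $\omega_t$ be the point mass at $p_t$ for realized errors, and $\mathcal P_t$ for pseudo errors. Put $\xi_t=y_t-\mu_{i_t}$ and $o_t=1-\omega_t(I_{i_t})$. Given the past, $x_t$ and $\omega_t$, the noise $\xi_t$ has mean zero and variance in $[2/9,1/4]$. For either choice of $\omega_t$, sharpness means $\mathbb E\sum_to_t\le T/100$.

By (3), the function $\mu_i$ is a valid comparator. The expected regret to it is

$$\mathbb E\sum_{t,p}\omega_t(p)(p-\mu_{i_t})^2\ge\frac{\mathbb E\sum_to_t}{4K^2}\gtrsim\frac T{N^2}.$$

For $|\sigma|\le1$, the function $x\mapsto\frac1{20}\langle w_k+\sigma w'_k,u_i\rangle$ lies in $\mathcal F_1$. By (2) and Lemma 2, every $p\in I_k$ satisfies

$$
\langle w_k+\sigma w'_k,u_i\rangle(\mu_i-p)\ge
\begin{cases}
1/(6K),&i\ne k,\\
-\big(\delta+|\sigma|(1+\delta)\big)/(2K),&i=k.
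\end{cases}\tag{5}
$$

Use this test with $\sigma=0$ on every level set in $I_k$. The noise terms have mean zero, so

$$20\,\mathbb E[\mathsf{SMCal}_1]\ge\frac TK\Big(\frac1{600}-\frac\delta2\Big)\gtrsim\frac TN.\qquad∎$$

### A.4 Proof of Lemma 4

We first show that a few misplaced rounds cannot cancel the noise.

**Lemma 8.** *Let $a_t$ be a fixed function of $(i_t,j_t)$ that is uniform on a set of size $M\le T$. Let $\gamma_t\in\mathbb R^M$ be determined before $y_t$ is revealed, with $\mathbb E\sum_t\|\gamma_t-e_{a_t}\|^2\le T/50$. Then $\mathbb E\|\sum_t\gamma_t\xi_t\|_1\ge\sqrt{MT}/14$.*

*Proof.* Each coordinate $\Xi$ of $\sum_te_{a_t}\xi_t$ is a sum of independent centered variables bounded by 1. Its variance satisfies $s^2\ge2T/(9M)\ge2/9$. Hence $\mathbb E\Xi^4\le s^2+3s^4\le7.5s^4$. Hölder's inequality gives

$$\mathbb E|\Xi|\ge\frac{s^3}{\sqrt{\mathbb E\Xi^4}}\ge\frac17\sqrt{T/M}.$$

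The martingale $\sum_t(\gamma_t-e_{a_t})\xi_t$ has expected squared Euclidean norm at most $T/200$. Its expected $\ell_1$ norm is therefore at most $\sqrt{MT/200}\le\sqrt{MT}/14$. The triangle inequality completes the proof. ∎

**Swap regret.** Take $a_t=(i_t,j_t)$ and $\gamma_t(k,j)=\omega_t(I_k)\mathbb I[j_t=j]$, where $k$ ranges over the levels. Then $M=Nm$ and $\|\gamma_t-e_{a_t}\|^2\le2o_t$, so Lemma 8 applies to $W=\sum_t\gamma_t\xi_t$.

Let $\sigma_{kj}={\rm sign}(W_{kj})$ for levels $k$, and $\sigma_{kj}=0$ for the other cells. Set $\beta=\sqrt{Nm/T}/14$, so that $\beta^2m\le1/196$. On the level sets in $I_k$, use the comparator $\mu_i+\beta\sigma_{kj}$ from (3). Expanding the square gives

$$
\mathsf{SReg}\ge\sum_{t,p}\omega_t(p)\big[(p-y_t)^2-\xi_t^2\big]+2\beta\|W\|_1-\beta^2T.
$$

The first sum has nonnegative expectation. By Lemma 8, the remaining terms have expectation at least $Nm/196$.

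**External regret.** On $\mathcal D_1$, repeat this argument with $\gamma_t=e_{a_t}$, using the one resulting comparator on every cell. This requires no sharpness and gives $\mathbb E[\mathsf{Reg}]\ge m/196$.

**Multicalibration.** Take $a_t=i_t$ and $\gamma_t(k)=\omega_t(I_k)\langle w'_k,u_{i_t}\rangle$. By Lemma 2,

$$\|\gamma_t-e_{i_t}\|^2\le(o_t+\delta)^2\le o_t+3\delta,$$

so Lemma 8 applies with $M=N$. Let $W=\sum_t\gamma_t\xi_t$. Use the tests of Appendix A.3, with $\sigma={\rm sign}(W_k)$ on the cell of level $k$ and $\sigma=0$ on the other cells. The right side of (5) is always at least $-1/N$, so

$$
20\,\mathsf{SMCal}_1\ge\sum_{t,k}\omega_t(I_k)\langle w_k,u_{i_t}\rangle\xi_t+\|W\|_1-\frac TN.
$$

The first sum has mean zero, and Lemma 8 bounds the second term. ∎

## B Deferred Proofs in Section 3

### B.1 Proof of Lemma 5

The grid point nearest to $\mu$ either carries a new bin or lies within $\rho(b)$ of the value of an open bin $b$. All radii are at least $1/N$, which proves the first claim.

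Fix $j<n$, and consider two used bins whose final sizes are at most $j$. When the later one was first used, the earlier one was open and had radius at least $\rho_{j+1}$. Their values therefore differ by more than $\rho_{j+1}$. So there are at most $1+N((j+1)/n)^{1/4}$ such bins.

Taking $j=n-1$ shows that at most $N+1$ used bins remain open. At most $T/n\le N$ bins are closed, so at most $2N+1$ are used.

Since $N\ge T^{1/5}$, we have $n\le2N^4$. Thus, for every $1\le j\le n$, the number of used bins of size at most $j$ is $O(N(j/n)^{1/4})$. Grouping the sizes dyadically gives

$$
\sum_bn_b^{-1/8}\lesssim\sum_{l\ge0:\,2^l\le n}2^{-l/8}\,N(2^l/n)^{1/4}\lesssim Nn^{-1/8}.\qquad∎
$$

### B.2 Proof of Lemma 6

Suppose that bin $b$ is about to be used for the $j$-th time, on context $x$. Let $r=y-v_b$, so that $|r|\le1$ and $|\mathbb Er|\le2\rho_j$.

**The first two potentials.** Put $Q=(V_b+\lambda I)^{-1}$, $g=x^\top QS_b$ and $h=x^\top Qx$. The Sherman–Morrison formula gives

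$$
\Delta_1=\frac{2rg-g^2+r^2h}{1+h}.
$$

Since $2g\,\mathbb Er-g^2\le(\mathbb Er)^2$ and $h/(1+h)\le\log(1+h)$, we may take $c_1(b)=4\rho_j^2+\log(1+h)$.

Within one bin, $\sum_{j\le n}\rho_j^2\le2n/N^2$. The logarithms telescope to

$$
\log\det(I+V_b/\lambda)\le d\log\Big(1+\frac n{d\lambda}\Big)\lesssim\min\{d\log T,\sqrt n\}.
$$

For $d\le\sqrt n$, the last step uses $\log(1+u^2)\le u$. For $d>\sqrt n$, it uses $\log(1+u)\le u$. Summing over at most $2N+1$ bins gives $A_1$.

The same computation applies to $\Phi_2$, with $z=(x,v_b)/\sqrt2$ and $h=z^\top(V+\lambda'I)^{-1}z$. The logarithms now telescope once, over $T$ rounds in dimension $d+1$. This gives $A_2$.

**The third potential.** Let $U=\|S_b\|^2$. Its new value is $U'=U+2r\langle S_b,x\rangle+r^2\|x\|^2$, and $(U'-U)^2\le8U+2$. Hence

$$
\mathbb E[U'^2]\le U^2+8\rho_jU^{3/2}+10U+2.
$$

Using $(1+1/j)^{15/8}\ge1+1/j$ and then Young's inequality,

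$$
\mathbb E\Delta_3\le\frac{-U^2/j+8\rho_jU^{3/2}+10U+2}{(j+1)^{15/8}}
\lesssim\frac{j^3\rho_j^4+j}{j^{15/8}}
\le j^{-7/8}\Big(1+\frac n{N^2}\Big)^2.
$$

Take $c_3(b)$ to be a sufficiently large constant times the last expression. Summing over $j\le n$ and over the bins gives $A_3$. ∎

## C Deferred Proofs in Section 4

### C.1 Proof of Lemma 7

Let $N=\lceil T^{1/5}\rceil$. Maintain $\Theta_t=(\theta_{t,v})_v$, with one vector of norm at most 4 for each $v\in\{0,1/N,\dots,1\}$. For each $x$, choose a distribution $q_t(\cdot\mid x)$ such that, for both labels $y$,

$$
\sum_vq_t(v\mid x)\big[(v-y)^2-(\langle\theta_{t,v},x\rangle-y)^2\big]\le N^{-2}.
$$

It exists by the minimax theorem, since against ${\rm Ber}(\mu)$ the grid point nearest to $\mu$ has expected payoff at most $N^{-2}$.

The function $R_t(\Theta)=\mathbb E\sum_vq_t(v\mid x)(\langle\theta_v,x\rangle-y)^2$ is convex. Sample $t$ gives an unbiased estimate $g_t$ of $\nabla R_t(\Theta_t)$ with $\|g_t\|\le36$. Update $\Theta_t$ by projected online gradient descent on these estimates. The domain has radius $O(\sqrt N)$, and

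$$
\sum_t\big[R_t(\Theta_t)-R_t(\Theta)\big]\le\sum_t\langle g_t,\Theta_t-\Theta\rangle+\sum_t\langle\nabla R_t(\Theta_t)-g_t,\Theta_t-\Theta\rangle.
$$

The first sum is $O(\sqrt{NT})$ for every $\Theta$, by the regret bound of gradient descent. In the second, the part involving $\Theta_t$ has mean zero. The rest is at most $O(\sqrt N)$ times the norm of a martingale with bounded increments. So the expected supremum over $\Theta$ is $O(\sqrt{NT})$.

The mixture $\frac1T\sum_tq_t$ therefore has expected swap agnostic error $O(N^{-2}+\sqrt{N/T})=O(T^{-2/5})$. ∎

### C.2 Proof of Theorem 3

Let $N=\lceil\max\{T^{1/5},(T/(d-2))^{1/3}\}\rceil$ and $m=\min\{d-2,N^2\}$, so that $N^3m\ge T$. Use the cells, levels and colors of Section 2.1, with $x=\frac12(1,6\mu_i-3,e_j)$. Set $\beta=1/(8K)$. For independent uniform signs $\sigma_{ij}$, let the label have mean $\eta=\mu_i+\beta\sigma_{ij}$.

On $I_k$, use the comparator $f_k=\mu_i+\beta\sigma_{kj}$, where $\sigma_{kj}=0$ if $k$ is not a level. It is valid by (3). Given $x$ and $p\in I_k$, the expected regret is $(p-\eta)^2-(f_k-\eta)^2$.

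If $k=i$, this equals $(p-\eta)^2$. If $k\ne i$, it is at least $(3\beta)^2-(2\beta)^2$. Therefore

$$
\mathsf{SAErr}\ge\beta^2\,\mathbb P\big(\sigma_{ij}(p-\mu_i)\le0\big).
$$

Flipping one sign changes the law of the sample by KL divergence at most $\frac T{Nm}\cdot\frac92(2\beta)^2\le\frac1{32}$. By Pinsker's inequality, the total variation distance is at most $1/8$. Any estimate of a given sign thus errs with probability at least $7/16$. Averaging over the signs gives $\overline{\mathsf{SAErr}}\gtrsim N^{-2}$, which is the stated bound. The matching sample complexity upper bound is Lemma 7. ∎

### C.3 Proof of Theorem 4

**The distributions.** Use the cells of Section 2.1, and draw a uniform level $i$. Let $s=\lceil\sqrt{T/N}\rceil$ and $M=50Ns$. The context consists of:

- the constant 1;
- the $K$ coordinates ${\rm sign}(i-k)$;
- one block of $sM$ coordinates for each level. Block $i$ holds independent uniform signs $z_{a,l}$, for $a\in[s]$ and $l\in[M]$. The other blocks are zero.

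The dimension is $O(NT)$. The function $\mu_i=\frac12+\frac1{2K}\sum_k{\rm sign}(i-k)$ lies in $\mathcal F_1$.

Under the null distribution $P_0$, the label has mean $\mu_i$. Let $\pi$ map pairs $(i,a)$ to $[M]$. Under the alternative $P_\pi$, the label has mean $\mu_i+g_\pi(x)$, where

$$
g_\pi(x)=\frac1{4s}\sum_{a=1}^sz_{a,\pi(i,a)}.
$$

We have $|g_\pi|\le1/4$, $\mathbb Eg_\pi^2=1/(16s)$ and $\mathbb Eg_\pi^4\le3(\mathbb Eg_\pi^2)^2$.

**The signal is undetectable.** Let $\pi,\pi'$ be independent and uniform, and let $H\sim{\rm Bin}(Ns,1/M)$ count their agreements. For one sample,

$$
\mathbb E_{P_0}\Big[\frac{dP_\pi}{dP_0}\frac{dP_{\pi'}}{dP_0}\Big]
=1+\mathbb E\frac{g_\pi g_{\pi'}}{\mu_i(1-\mu_i)}\le1+\frac{9H}{32Ns^2}.
$$

Since $Ns^2\ge T$, the mixture $\bar P=\mathbb E_\pi P_\pi^{\otimes T}$ satisfies

$$
1+\chi^2(\bar P\,\|\,P_0^{\otimes T})\le\mathbb Ee^{9H/32}\le\exp\Big(\frac{e^{9/32}-1}{50}\Big)\le1.01.
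$$

So the total variation distance between $\bar P$ and $P_0^{\otimes T}$ is at most $0.05$.

**The two alternatives.** For the output predictor, let $o=\mathbb P(p\notin I_i)$. All our distributions have the same law of $x$, so $o$ depends only on the predictor. Let $\mathcal E$ be the event that $o\le1/200$.

Suppose that $\mathcal E$ has probability at most $1/2$ under the null. Under $P_0$, we have $\mathsf{Exc}=\mathbb E(p-\mu_i)^2\ge o/(4K^2)$. Using the test ${\rm sign}(i-k)$ on $I_k$, inequality (2) gives $\mathsf{DSMCal}_1\ge o/(2K)$. Since $\mathsf{DSMCal}_2\ge\mathsf{DSMCal}_1^2$, alternative 1 holds.

Otherwise, $\mathcal E$ has probability at least $0.45$ under some $P_\pi$. Write $g=g_\pi$. On $I_k$, use the comparator $\mu_i+g\,\mathbb I[i=k]$, which is linear with $\ell_1$ norm at most $5/4$.

When $p\in I_i$, the conditional regret is $(p-\mu_i-g)^2\ge g^2/2-1/(4K^2)$. When $p\notin I_i$, it is at least $-g^2$. On $\mathcal E$, Cauchy–Schwarz therefore gives

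$$
\mathsf{SAErr}\ge\Big(\frac12-\frac32\sqrt{3o}\Big)\mathbb Eg^2-\frac1{4K^2}
\ge\frac1{128}\sqrt{\frac NT}-\frac1{36N^2}\gtrsim\sqrt{\frac NT}.
$$

The last step uses $N\ge3T^{1/5}$. Since $\mathsf{SAErr}$ is always nonnegative, alternative 2 holds. ∎

### C.4 Proof of Theorem 5

The algorithm uses at most $4\sum_jn_j+T/4\le T$ samples. Fix a stage $j$, condition on the earlier stages, and omit the index from $N_j,n_j,\lambda_j,\kappa_j$. Let $\Sigma=\mathbb E[zz^\top]$ and $G=\mathbb E[z(y-p)]$. The parameters satisfy

$$
\frac1{\lambda n}\lesssim(j+1)^22^j\varepsilon,\qquad2^j\le2T^{3/10}.\tag{6}
$$

In particular, $\lambda n\gtrsim T^{1/10}/\log^2T$.

**The covariance estimate.** We use the following form of the matrix Bernstein inequality (Tropp, 2015, Chapter 7). Let $X_l$ be independent centered symmetric matrices with $\|X_l\|\le B$ and $\sum_l\mathbb EX_l^2\preceq W$. For $u\ge\sqrt{\|W\|}+B/3$,

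$$
\mathbb P\Big(\Big\|\sum_lX_l\Big\|\ge u\Big)\le8\,\frac{{\rm tr}\,W}{\|W\|}\exp\Big(-\frac{u^2/2}{\|W\|+Bu/3}\Big).
$$

Let $\tilde z=(\Sigma+\lambda I)^{-1/2}z$ and $\tilde\Sigma=\mathbb E[\tilde z\tilde z^\top]$. Then $\|\tilde z\|^2\le1/\lambda$. Since $x_1=1/2$, we have $\|\Sigma\|\ge1/(4(N+1))\ge\lambda$, and so $1/2\le\|\tilde\Sigma\|\le1$.

Apply the inequality to $X_l=\tilde z_l\tilde z_l^\top-\tilde\Sigma$, with $B=1/\lambda$, $W=n\tilde\Sigma/\lambda$ and $u=n/2$. Except with probability $(16/\lambda)e^{-\lambda n/10}\lesssim T^{-2}$,

$$
\tfrac12(\Sigma+\lambda I)\preceq\hat\Sigma+\lambda I\preceq\tfrac32(\Sigma+\lambda I).\tag{7}
$$

Risks and swap agnostic errors lie in $[0,1]$, so the failures over all stages contribute $O(1/T)$ to each expectation. We now condition on a value of $A$ that satisfies (7). Then

$$A\Sigma A\preceq2A,\qquad{\rm tr}(A\Sigma A\Sigma)\le2\,{\rm tr}(A\Sigma)\le2/\lambda.$$

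**The test statistic.** Put $\Gamma=G^\top AG$. Any comparator profile can be written as $f_p(x)-p=\langle\phi,z\rangle$ with $\|\phi\|^2\le36(N+1)$. Arguing as in (4) and using (7),

$$
\mathsf{SAErr}(p)\le G^\top(\Sigma+\lambda I)^{-1}G+72\varepsilon\le\tfrac32\Gamma+72\varepsilon.\tag{8}
$$

The vectors $\hat G_1,\hat G_2,\hat G_3$ are independent, each with mean $G$ and covariance at most $\Sigma/n$. Thus $\hat\Gamma=\hat G_1^\top A\hat G_2$ has mean $\Gamma$. By (6),

$$
{\rm Var}(\hat\Gamma)\le\frac{2G^\top A\Sigma AG}n+\frac{{\rm tr}(A\Sigma A\Sigma)}{n^2}
\lesssim\frac{(j+1)^42^j(\Gamma+\varepsilon)}T.\tag{9}
$$

**The risk.** The decision to continue is independent of $\hat G_3$. Clipping cannot increase the loss, and $\kappa\le1/2$. So if the algorithm continues,

$$
\mathbb E[L(p')]-L(p)\le-2\kappa\Gamma+\kappa^2\Big(2\Gamma+\frac2{\lambda n}\Big)\le-\kappa\Gamma+O(\kappa\varepsilon).
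$$

The last step uses (6) and the boundedness of $(j+1)^22^{-j}$.

For $j\ge1$, the next rounding adds at most $N_{j-1}^{-2}\le8\kappa\varepsilon$ to the risk. For $j=0$, the final learner adds $O(\varepsilon)=O(\kappa\varepsilon)$ in expectation, because $p'$ is one of its comparators. Continuing therefore changes the risk by at most $\kappa(\tau\varepsilon-\Gamma)$ in expectation, for an absolute constant $\tau\ge1$. None of these estimates involves the stopping threshold, so we use this $\tau$ in the algorithm.

If $\Gamma\ge\tau\varepsilon$, the change is nonpositive. If $\Gamma<\tau\varepsilon$, then (9) and Chebyshev's inequality show that the algorithm continues with probability $O((j+1)^42^j/(T\varepsilon))$. Stage $j$ thus adds $O((j+1)^42^{-j}/T)$ to the expected risk. These terms sum to $O(1/T)$, and the first rounding costs at most $N_J^{-2}\le1/T$.

**The swap agnostic error.** There are three ways to finish.

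- If the algorithm stops at a stage with $\Gamma\le4\tau\varepsilon$, its error is $O(\varepsilon)$ by (8).
- If it reaches the final learner, its expected error is $O(\varepsilon)$ by Lemma 7.
- At a stage with $\Gamma>4\tau\varepsilon$, it stops with probability $O((j+1)^42^j/(T\Gamma))$ by (9). Its error is then $O(\Gamma)$ by (8).

The last case contributes a total of

$$
O\Big(\sum_{j\le J}\frac{(j+1)^42^j}T\Big)=O(T^{-7/10}\log^4T)=O(\varepsilon).
$$

Hence $\mathbb E[\mathsf{SAErr}]\lesssim\varepsilon=T^{-2/5}$. ∎
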